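# Differentially Private Eigenvectors Without Splitting the Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterative eigenvector sampler of Amin et al. [2019] divides its privacy budget among the $k$ vectors it draws. We ask whether it has to. For the sampler exactly as stated, pure differential privacy does require the division. We show, however, that altering its output with probability at most $\gamma$ lowers the pure privacy cost from that of $k$ draws to that of $O(\log(k/\gamma))$ draws, whatever the dimension and the number of data points. The altered distribution can be sampled exactly by rejection, and the result holds under arbitrary constraints on the vectors. In particular, $k$ principal components of sparsity $s$ can be released under $\epsilon$-differential privacy with additive error $\tilde O(s/\epsilon)$ each, which up to logarithms is the cost of releasing one. The same theorem, with a matching lower bound, determines the optimal additive error for the repeated selection problem of Gupta et al. [2010] under pure privacy.

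## 1 Introduction

Differentially private algorithms are usually built from simple steps whose privacy costs are added up. Under pure differential privacy this is expensive, since each of $k$ steps receives only a $1/k$ share of the budget.

The covariance estimator of Amin et al. [2019] is a good example. Given $\mathbf X\in\mathbb R^{d\times n}$ with columns of norm at most one, it approximates the eigenvectors of $\mathbf C=\mathbf X\mathbf X^\top$ one at a time. Each $\theta_i$ is drawn with density proportional to $\exp(\eta\,\theta^\top\mathbf C\theta)$ from the unit vectors orthogonal to the earlier ones. The draws are charged separately, and part of the analysis concerns how best to share the budget among them.

Yet the output is orthonormal, so a data point $x$ contributes a total of $\sum_i\langle\theta_i,x\rangle^2\le1$ to the scores of all the chosen vectors. This suggests that all the eigenvectors together should cost about as much as one. The obstacle is that $x$ also affects the normalizing constant of every draw, through the directions that could have been chosen and were not.

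We show that this effect can be neutralized by adding a small amount of probability mass in the right places. Our results are the following.

- For the unmodified sampler, the pure privacy parameter really is $\Theta(k\eta)$ (Proposition 1). With $\delta>0$ it does not depend on $k$ (Theorem 1).
- Our main result is an $O(\eta\log(k/\gamma))$-differentially private algorithm, with $\delta=0$, whose output is within total variation distance $\gamma$ of the sampler's on every dataset (Theorem 2). The vectors may be restricted to any public sets, and in this generality the factor $\log k$ is necessary (Proposition 2).
- For sparse PCA we obtain an error per component that is only polylogarithmic in $k$, $d$ and $n$ (Corollary 2). The earlier pure differentially private methods that we know of pay polynomially in at least one of the three.
- For any $k$ adaptive selections among $m$ candidates in which a record's total realized score is at most one, the optimal additive error per round is $\Theta(\min\{k,\log n\}\log m/\epsilon)$, provided that $2\le k\le m$, $\epsilon\le 1/20$ and $n\ge(\log m/\epsilon)^2$ (Corollary 1 and Theorem 3).

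### 1.1 Deflation for Sparse PCA

Without constraints, one can avoid composition by perturbing $\mathbf C$ once, at the price of spectral error of order $d/\epsilon$. The attraction of sampling is that its error depends on the size of the candidate set and not on the ambient dimension. This matters when we want components with only $s\ll d$ nonzero entries.

A standard way to extract several such components is projection deflation [Mackey, 2008]. Starting from $\mathbf Q_1=\mathbf I$, round $i$ chooses a unit vector $\theta_i$ to make $\theta_i^\top\mathbf C_i\theta_i$ large, where

$$\mathbf C_i=\mathbf Q_i\mathbf C\mathbf Q_i^\top,\qquad \mathbf Q_{i+1}=(\mathbf I-\theta_i\theta_i^\top)\mathbf Q_i .$$

The $\theta_i$ need not be orthogonal. A point $x$ contributes $x^\top\mathbf B_ix$ to the score of $\theta_i$, where $\mathbf B_i=\mathbf Q_i^\top\theta_i\theta_i^\top\mathbf Q_i=\mathbf Q_i^\top\mathbf Q_i-\mathbf Q_{i+1}^\top\mathbf Q_{i+1}$. The sum telescopes, so

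$$\sum_{i=1}^k\mathbf B_i\preceq\mathbf I,\qquad \operatorname{rank}\Big(\sum_{i=1}^k\mathbf B_i\Big)\le k. \tag{1}$$

These are the only properties of deflation that our privacy analysis uses.

### 1.2 Related Work

Chaudhuri et al. [2012] and Kapralov and Talwar [2013] applied the exponential mechanism to PCA, and Amin et al. [2019] introduced the projection step studied here. Optimal rates for unconstrained covariance estimation under pure privacy are now known through other mechanisms [Nikolov, 2023, d'Orsi and Novikov, 2025, d'Orsi et al., 2026]. Kumar et al. [2026] study private sparse PCA for the leading component under distributional assumptions.

Gupta et al. [2010] discovered, for set cover and submodular maximization, that a bound on each record's realized score makes the repeated exponential mechanism $(O(\eta\log(1/\delta)),\delta)$-differentially private. Once (1) is observed, their argument applies to eigenvector sampling, and Theorem 1 is a sharp form of it. The closest result to our main theorem is that of Ghazi et al. [2024]. They show that such mechanisms fail to be purely private, and repair them by running them on a random $\epsilon$ fraction of the data. This introduces a sampling error that grows with the dataset. We use all of the data and essentially preserve the output distribution.

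Our construction starts from a likelihood envelope. Fitzsimons [2026] used such an envelope for query release, building on the extension method of Borgs et al. [2018], and also exploited the log-concavity of transcript likelihoods. His analysis gives $k$ selections a privacy cost of order $\eta\sqrt{k\log|\mathcal X|}$ on a finite universe $\mathcal X$, and his mechanism is not computationally efficient. Zou [2026] obtains pure privacy for query release through rare perturbations of the input, also staying close to the original law in total variation.

What is new here is a bound on the envelope that is logarithmic in $k$ and free of the universe, together with a sampler. We dominate a maximum of likelihoods by sequential predictors, as in universal coding [Shtarkov, 1987]. The predictors use matrix multiplicative weights [Tsuda et al., 2005, Arora and Kale, 2007], with a dimension-free potential in the spirit of Minsker [2017].

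## 2 Preliminaries

Two datasets of $n$ records are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr(\mathcal A(\mathbf X)\in\mathcal O)\le e^\epsilon\Pr(\mathcal A(\mathbf X')\in\mathcal O)+\delta$ for all neighbors and all events $\mathcal O$. It is $\epsilon$-differentially private if this holds with $\delta=0$. We write $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A\mathbf B)$ for symmetric matrices, $\|\cdot\|$ for the spectral norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

**Peeling Processes.** A *peeling process* outputs $y=(y_1,\dots,y_k)$. In round $i$, the history $y_{<i}$ determines a public probability measure $\mu_i$ on candidates. A record $x$ gives the candidate $y_i$ a score $a_i(x;y_{\le i})\ge0$, and we require that

$$\sum_{i=1}^k a_i(x;y_{\le i})\le1\quad\text{for every record }x\text{ and every sequence of candidates }y.$$

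For a parameter $\eta>0$ and record weights $w\in[0,1]^n$, define

$$p_w(y)=\prod_{i=1}^k\frac{\exp\big(\eta\sum_j w_j\,a_i(x_j;y_{\le i})\big)}{Z_i(w;y_{<i})},$$

where $Z_i$ normalizes the $i$th factor against $\mu_i$. All densities are taken with respect to $\mu=\mu_1\cdots\mu_k$. The process samples from $p_{\mathbf X}:=p_{\mathbf 1}$. The *loss* of a round is the largest total score of an available candidate minus the total score of the chosen one.

**Rank.** A process has *rank $r$* if for each dataset there are vectors $z_1,\dots,z_n$ of norm at most one, in some dimension at least $r$, and matrices $\mathbf B_i=\mathbf B_i(y_{\le i})\succeq0$ such that for all $y$

$$a_i(x_j;y_{\le i})=z_j^\top\mathbf B_iz_j,\qquad\sum_i\mathbf B_i\preceq\mathbf I,\qquad\operatorname{rank}\Big(\sum_i\mathbf B_i\Big)\le r.$$

By (1), deflation has rank $k$ for any choice of the $\mu_i$. The sampler of Amin et al. is the case where $\mu_i$ is uniform on the unit vectors orthogonal to $\theta_1,\dots,\theta_{i-1}$, and their parameter $\epsilon_i$ equals $4\eta$. Unequal parameters are covered by taking the largest and scaling down the scores of the other rounds. Every peeling process has rank $n$: take $z_j=e_j$ and let $\mathbf B_i$ be the diagonal matrix of scores.

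We use two known facts.

**Lemma 1** (Gupta et al. [2010], Ghazi et al. [2024])**.** *If $w'$ is obtained from $w$ by setting one weight to zero, then $p_w(y)\le e^\eta p_{w'}(y)$ for all $y$.*

Indeed, restoring the weight multiplies the product of the numerators by at most $e^\eta$ and does not decrease any $Z_i$.

**Lemma 2** (McSherry and Talwar [2007])**.** *If each $\mu_i$ is uniform on at most $m$ candidates, then with probability at least $1-\gamma$ under $p_{\mathbf X}$, every round has loss at most $\log(mk/\gamma)/\eta$.*

## 3 Eigenvector Sampling with a Single Budget

We first record what holds without any modification. Omitted proofs are in the appendix.

**Theorem 1.** *Let $b=e^\eta-1$. For every $\epsilon>0$, every peeling process is $(\epsilon,\,b\,e^{-\epsilon/b})$-differentially private. No bound on $\delta$ that holds for all peeling processes is smaller by more than a factor $e^{1+\eta}$.*

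To reach $\delta=0$, we must raise the probability of outputs that would be much more likely if a few records were deleted. Fix a process of rank $r$ and $\gamma\in(0,1)$, and put

$$L=22\log\frac{6r}{\gamma},\qquad\rho(w)=\eta\sum_j(1-w_j),\qquad f_w(y)=e^{-L\rho(w)}p_w(y),\qquad q_{\mathbf X}(y)=\max_{w\in[0,1]^n}f_w(y).$$

The envelope $q_{\mathbf X}$ is at least $p_{\mathbf X}$, and it changes little between neighbors. The difficulty is to show that its total mass is close to one, and to sample from it.

We do both with a family of corrected processes. These keep track of directions that had a high expected score but a low realized score, and reduce the weight of the data along them. Let $\mathbf H=\eta\sum_jz_jz_j^\top$, which is $\eta\mathbf C$ for deflation. For a symmetric matrix $\mathbf V$, let $p_i^{\mathbf V}(\cdot\mid y_{<i})$ be the density proportional to $\exp\langle\mathbf H-\mathbf V,\mathbf B_i\rangle$.

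---

**Algorithm 1** Corrected Peeling

**Input:** dataset $\mathbf X$, strength $t\in\{0,1,2,\dots\}$.

1. Initialize $\mathbf K_1=0$.
2. For $i=1,\dots,k$:

   (a) Let $\Phi_i=2r+\operatorname{tr}(e^{\mathbf K_i}-\mathbf I)$ and $\mathbf W_i=e^{\mathbf K_i}/\Phi_i$.

   (b) Let $\mathbf M_i$ be the mean of $\mathbf B_i$ under $p_i^{t\mathbf W_i}$, and draw $y_i$ from that density.

   (c) Let $\mathbf K_{i+1}=\mathbf K_i+\frac14\mathbf M_i-\mathbf B_i(y_{\le i})$.
3. Output $y$.

---

Write $g_t$ for the output density, so that $g_0=p_{\mathbf X}$. Given $\mathbf X$, $t$ and $y$, all the matrices in Algorithm 1 are determined, and we set $\mathbf A_t(y)=\sum_i\mathbf M_i$. Our mechanism uses the $g_t$ as proposals.

---

**Algorithm 2** Purely Private Peeling

**Input:** dataset $\mathbf X$, parameters $\eta$ and $\gamma$.

Repeat until a value is returned:

(a) Draw $t\ge0$ with probability $(1-\gamma)\gamma^t$, and draw $y\sim g_t$.

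(b) By a deterministic procedure that sees only $\mathbf X$ and $y$, find $w\in[0,1]^n$ with $f_w(y)\ge e^{-\eta}q_{\mathbf X}(y)$. If $f_w(y)\le p_{\mathbf X}(y)$, reset $w$ to $\mathbf 1$.

(c) If $t=\lceil4\rho(w)\rceil$, return $y$ with probability $f_w(y)/(\gamma^tg_t(y))$.

---

The first lemma is a regret bound for the matrices $\mathbf W_i$. It holds for every sequence $y$, however unlikely, and it does not involve the dimension.

**Lemma 3.** *For every $t$ and $y$, the matrices of Algorithm 1 are well defined and satisfy*

*(i) $0\le\langle\mathbf W_i,\mathbf B\rangle\le1$ whenever $0\preceq\mathbf B\preceq\mathbf I$ and $\operatorname{rank}\mathbf B\le r$;*

*(ii) $\sum_i\langle\mathbf W_i,\mathbf M_i-\mathbf B_i\rangle\ge\frac12\|\mathbf A_t(y)\|-2\log(6r)$.*

The next lemma is the core of the argument. Wherever the envelope exceeds the original density, it lies below a small multiple of one of the $g_t$.

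**Lemma 4.** *If $f_w(y)>p_{\mathbf X}(y)$, then $f_w(y)\le\gamma^tg_t(y)$ for $t=\lceil4\rho(w)\rceil$.*

*Proof.* Fix $y$, and write $\rho=\rho(w)$ and $\mathbf V=\eta\sum_j(1-w_j)z_jz_j^\top$. Then $\mathbf V\succeq0$, $\operatorname{tr}\mathbf V\le\rho$ and $p_w=\prod_ip_i^{\mathbf V}$.

Consider Algorithm 1 with an arbitrary strength $t$. The function $\mathbf U\mapsto\log p_i^{\mathbf U}(y_i\mid y_{<i})$ is concave, being affine minus a log-partition function. Its gradient at $t\mathbf W_i$ is $\mathbf M_i-\mathbf B_i$. Hence

$$\log\frac{p_w(y)}{g_t(y)}\le\sum_i\langle\mathbf V-t\mathbf W_i,\mathbf M_i-\mathbf B_i\rangle\le\Big(\rho-\frac t2\Big)\|\mathbf A_t\|+2t\log(6r). \tag{2}$$

The second step uses $\langle\mathbf V,\mathbf B_i\rangle\ge0$, $\langle\mathbf V,\mathbf A_t\rangle\le\rho\|\mathbf A_t\|$ and Lemma 3(ii).

Taking $t=0$ in (2), the hypothesis gives $L\rho<\rho\|\mathbf A_0\|$. Thus $\rho>0$ and $\|\mathbf A_0\|>L$. Now take $t=\lceil4\rho\rceil\ge1$. Since $\rho\le t/4$,

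$$\log\frac{f_w(y)}{g_t(y)}\le-L\rho-\frac t4\|\mathbf A_t\|+2t\log(6r). \tag{3}$$

If $t\ge2$, then $L\rho\ge L(t-1)/4\ge Lt/8$. If $t=1$, Lemma 3(i) shows that $p_i^{\mathbf W_i}\ge e^{-1}p_i^{0}$ at every candidate. Therefore $\mathbf A_1\succeq\mathbf A_0/e$, and $\frac14\|\mathbf A_1\|\ge L/(4e)\ge L/11$. In both cases the right side of (3) is at most $t\,(2\log(6r)-L/11)=2t\log\gamma\le t\log\gamma$. $\square$

We can now prove the main result.

**Theorem 2.** *For any peeling process of rank $r$, Algorithm 2 is $\epsilon$-differentially private with*

$$\epsilon=47\,\eta\log(6r/\gamma).$$

*On every dataset its output density is at least $(1-\gamma)p_{\mathbf X}$, and so is within total variation distance $\gamma$ of $p_{\mathbf X}$. The expected number of trials is at most $1/(1-\gamma)$.*

*Proof.* Let $w(y)$ be the vector produced by step (b), and let $\hat q_{\mathbf X}(y)=f_{w(y)}(y)$. By construction,

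$$\max\{p_{\mathbf X},\,e^{-\eta}q_{\mathbf X}\}\le\hat q_{\mathbf X}\le q_{\mathbf X}.$$

The ratio in step (c) is a valid probability: it equals one if $w(y)=\mathbf 1$, and otherwise Lemma 4 applies. For each $y$, exactly one value of $t$ can lead to acceptance. A single trial therefore returns $y$ with density $(1-\gamma)\hat q_{\mathbf X}(y)$. This integrates to at most one, so

$$1\le\int\hat q_{\mathbf X}\,d\mu\le\frac1{1-\gamma}.$$

The output density is $\hat q_{\mathbf X}/\int\hat q_{\mathbf X}\,d\mu\ge(1-\gamma)p_{\mathbf X}$, and each trial succeeds with probability at least $1-\gamma$.

For privacy, let $\mathbf X$ and $\mathbf X'$ differ in record $j$. Take $w$ attaining $q_{\mathbf X}(y)$ and set its $j$th weight to zero to obtain $w'$. The density $p_{w'}$ is the same for both datasets, and $\rho(w')\le\rho(w)+\eta$. By Lemma 1,

$$q_{\mathbf X}(y)\le e^{(L+1)\eta}f_{w'}(y)\le e^{(L+1)\eta}q_{\mathbf X'}(y).$$

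Thus $\hat q_{\mathbf X}\le e^{(L+2)\eta}\hat q_{\mathbf X'}$, and the same holds with the datasets exchanged. Normalizing at most doubles the exponent, and $2(L+2)\le47\log(6r/\gamma)$. $\square$

Every high-probability guarantee for the original process therefore carries over, at the cost of an extra failure probability $\gamma$. With Lemma 2 we get the following.

**Corollary 1.** *For a peeling process of rank $r$ with at most $m$ candidates per round, there is an $\epsilon$-differentially private algorithm under which, with probability at least $1-2\gamma$, every round has loss at most $47\log(6r/\gamma)\log(mk/\gamma)/\epsilon$.*

We apply this to sparse components. The first guarantee below makes no assumption on the data. The second extends the self-correcting property observed by Amin et al. to sparse eigenvectors.

**Corollary 2.** *Let $s,k\le d$ and*

$$\tau=1+\frac{47}{\epsilon}\log\frac{6k}{\gamma}\Big(s\log(13dn)+\log\frac k\gamma\Big).$$

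*Each of the following is achieved with probability at least $1-2\gamma$ by an algorithm that is $\epsilon$-differentially private on all datasets.*

*(a) The output consists of $s$-sparse unit vectors $\theta_1,\dots,\theta_k$ with $\theta_i^\top\mathbf C_i\theta_i\ge u^\top\mathbf C_iu-\tau$ for every $i$ and every $s$-sparse unit vector $u$.*

*(b) The output consists of orthonormal vectors $\theta_1,\dots,\theta_k$. If the top $k$ eigenvectors of $\mathbf C$ are $s$-sparse, with possibly different supports, and their eigenvalues are $2k\tau$-separated, then $\theta_i^\top\mathbf C\theta_i\ge\lambda_i(\mathbf C)-\tau$ for every $i$.*

Finally we return to the original estimator. It outputs $\hat{\mathbf C}=\sum_{i\le d}\hat\lambda_i\theta_i\theta_i^\top$, where $\hat\lambda_i=\lambda_i(\mathbf C)+\mathrm{Lap}(2/\epsilon_0)$. Amin et al. [2019, Theorems 1 and 2] prove that these eigenvalues are $\epsilon_0$-differentially private and that, with probability $1-\gamma$,

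$$\|\mathbf C-\hat{\mathbf C}\|_F=\tilde O\Big(\sqrt{\textstyle\sum_id\,\lambda_i(\mathbf C)/\epsilon_i}+\sqrt d/\epsilon_0\Big).$$

By Theorem 2 we may take $\epsilon_0=\epsilon/2$ and $\epsilon_i=4\eta$ for every $i\ge1$, with $\eta=\epsilon/(94\log(6d/\gamma))$.

**Corollary 3.** *For $\epsilon\le1$, the estimator of Amin et al. with its eigenvectors drawn by Algorithm 2 is $\epsilon$-differentially private and, with probability at least $1-2\gamma$, has Frobenius error $\tilde O\big(\sqrt{d\operatorname{tr}(\mathbf C)/\epsilon}+\sqrt d/\epsilon\big)$.*

### 3.1 Comparison of Bounds

**Sparse components.** The table shows what the available pure differentially private methods give for the task of Corollary 2(a), ignoring logarithmic factors.

| Method | Loss per component |
|---|---|
| Split the budget, as in Amin et al. [2019] | $ks/\epsilon$ |
| Release $\mathbf C$ with optimal spectral error [d'Orsi et al., 2026] | $d/\epsilon$ |
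| Subsample, as in Ghazi et al. [2024] | $s/\epsilon$ plus sampling error, which can reach $\sqrt{n/\epsilon}$ |
| Corollary 2 | $s/\epsilon$ |

The sampling error arises because keeping each record with probability $\epsilon$ perturbs a rescaled count of order $n$ by about $\sqrt{n/\epsilon}$. A bound of the form $\eta\sqrt{k\log|\mathcal X|}$, as in Fitzsimons [2026], does not improve on composition here, since a net of the unit ball has $\log|\mathcal X|=\Omega(d)$. The last row is optimal up to logarithms, because the usual packing of the sphere in $\mathbb R^s$ forces loss $\Omega(s/\epsilon)$ for a single vector when $n$ is large.

**The full covariance matrix.** The optimized budget allocation of Amin et al. has leading term $\sqrt{d/\epsilon}\,\sum_i\sqrt{\lambda_i(\mathbf C)}$. Corollary 3 improves this by a factor of up to $\sqrt d$. For $d/\epsilon\lesssim\operatorname{tr}\mathbf C\lesssim d^2/\epsilon$ it matches the optimal rate of d'Orsi et al. [2026] up to logarithms. That rate is not new. The corollary shows that, in this range, budget splitting was all that separated the 2019 estimator from it.

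### 3.2 The Cost of Sampling

We work with real arithmetic and regard only the output as released. Besides matrix operations, Algorithm 2 must sample from the density of a single round and evaluate its normalizer and mean. With $m$ candidates these are finite sums. On the sphere the density is a Bingham distribution, which can be sampled as in Kent et al. [2018], and we treat its normalizer and second moments as given.

Step (b) maximizes the concave function $w\mapsto\log f_w(y)$ over the cube to additive accuracy $\eta$. Its partial derivatives are at most $\eta(L+k)$ in absolute value, so $O(n^2(L+k)^2)$ steps of projected gradient ascent suffice. The algorithm of Corollary 1 thus runs in expected polynomial time. Those of Corollary 2 take time $(dn)^{O(s)}$, because they enumerate sparse candidates.

Usually no optimization is needed. If $\|\mathbf A_0(y)\|\le L$, then (2) with $t=0$ shows that step (b) gives $w=\mathbf 1$. Otherwise, (2) with $w=\mathbf 1$ and $t=1$, together with $\mathbf A_1\succeq\mathbf A_0/e$, gives $p_{\mathbf X}(y)\le\gamma g_1(y)$. So with probability at least $1-2\gamma$, Algorithm 2 is one run of the original process followed by one eigenvalue check.

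## 4 Lower Bounds

First, the sampler has to be modified. Composition gives it a privacy parameter of $2k\eta$, and this is tight within a factor of two. Ghazi et al. [2024] make the analogous observation for set cover.

**Proposition 1.** *Let $k<d$ and $\epsilon<k\eta$. For large $n$, the first $k$ draws of the sampler of Amin et al. are not $\epsilon$-differentially private.*

Second, the logarithm in Theorem 2 cannot be removed, even for deflation.

**Proposition 2.** *Consider deflation with $d=k$ and $\mu_i$ uniform on the unused coordinate vectors. Let $k$ be large enough, $\eta\le1/\log k$ and $n\ge13k/(\eta\log k)$. If an $\epsilon$-differentially private algorithm is within total variation distance $1/10$ of this process on every dataset, then $\epsilon\ge\eta\log k/13$.*

Third, for general peeling processes the product of logarithms in Corollary 1 is necessary for every algorithm, whether or not it imitates the exponential mechanism.

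**Theorem 3.** *Let $m\ge2$, $\epsilon\le1/20$, $2\le h\le k$ and $n\ge h2^h\log m/\epsilon$. There is a peeling process with $m$ candidates per round such that every $\epsilon$-differentially private algorithm, on some dataset, incurs loss at least $h\log m/(40\epsilon)$ in some round with probability at least $1/2$.*

For $n\ge(\log m/\epsilon)^2$ we can take $h=\Omega(\min\{k,\log n\})$. When $k\le m$, this matches the better of composition and Corollary 1 with $r=n$. The optimal loss is then $\Theta(\min\{k,\log n\}\log m/\epsilon)$. In particular, a bound on realized scores alone does not beat composition once $n$ is exponential in $k$. Deflation does better because of the rank condition in (1).

## 5 Conclusion

After a change of probability $\gamma$ in its output, iterative eigenvector sampling releases $k$ vectors under pure differential privacy for the price of $O(\log(k/\gamma))$. This gives nearly optimal error for many sparse components at once, and the optimal additive error for general peeling.

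Our results are theoretical and the constants are not optimized. With $\gamma=0.01$, the bound of Theorem 2 overtakes composition only near $k=300$, so Theorem 1 is the more useful statement at small scale. We also leave two questions open. Proposition 2 uses a restricted candidate set, and we do not know whether the full factor $\log k$ is needed on the whole sphere. Nor do we know whether the factor $\log(6k/\gamma)$ can be removed from Corollary 2 by an algorithm that departs further from the exponential mechanism.

## A Proofs for Eigenvector Sampling

**Proof of Theorem 1.** For $c>0$ and $u\in(0,1]$, let $\phi_c(u)=\int_0^1(1-c\,v^{1/u-1})_+\,dv$. Direct integration gives

$$\phi_c(u)=1-cu\quad(c\le1),\qquad\phi_c(u)=(1-u)\,c^{-u/(1-u)}\quad(c>1),$$

with $\phi_c(1)=0$ in the second case. The second expression is convex in $u$, being the perspective of $v\mapsto c^{-v}$ evaluated at $(u,1-u)$. For $\kappa\ge1$ and $t>0$, put $F(\kappa,t)=\phi_{t\kappa}(1/\kappa)$. Jensen's inequality gives $F(\kappa,t)\ge(1-t)_+$.

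We claim that for any random $\xi\in[1,\kappa]$ with mean $\bar\xi$,

$$\mathbb E\,F(\kappa/\xi,\;t\xi/\bar\xi)\le F(\kappa,t). \tag{4}$$

This is trivial for $\kappa=1$. Otherwise, note that the left side is $\mathbb E\,\phi_c(\xi/\kappa)$ with $c=t\kappa/\bar\xi$. If $c\le1$, it equals $1-t\le F(\kappa,t)$. If $c>1$, write $\bar\xi=1+\pi(\kappa-1)$ with $\pi\in[0,1]$. By convexity the left side is at most $(1-\pi)\phi_c(1/\kappa)$, while

$$F(\kappa,t)=\bar\xi^{\,-1/(\kappa-1)}\phi_c(1/\kappa)\ge e^{-\pi}\phi_c(1/\kappa).$$

This proves (4).

Let $\mathbf X,\mathbf X'$ be neighbors, let $P$ be the law of the process on their $n-1$ common records, and let $x'$ be the remaining record of $\mathbf X'$. Put $\xi_i=\exp(\eta\,a_i(x';y_{\le i}))$ and $\bar\xi_i=\mathbb E_P[\xi_i\mid y_{<i}]$. Then $dP_{\mathbf X'}/dP=\prod_i\xi_i/\bar\xi_i$. Define

$$\kappa_i=e^\eta\Big/\prod_{l\le i}\xi_l,\qquad t_i=e^{\epsilon-\eta}\prod_{l\le i}\xi_l/\bar\xi_l .$$

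The bound on the total score gives $\xi_i\in[1,\kappa_{i-1}]$. By (4), $F(\kappa_i,t_i)$ is a supermartingale under $P$. Hence, for every event $\mathcal O$,

$$P(\mathcal O)-e^{\epsilon-\eta}P_{\mathbf X'}(\mathcal O)\le\mathbb E_P(1-t_k)_+\le F(e^\eta,e^{\epsilon-\eta})=(1-e^{-\eta})\,e^{-\epsilon/b}.$$

Lemma 1 gives $P_{\mathbf X}(\mathcal O)\le e^\eta P(\mathcal O)$, and the privacy claim follows.

For sharpness, let each round offer a special candidate of base probability $\pi$. One record scores 1 the first time this candidate is chosen, and all other scores are zero. Let $k\to\infty$ and then $\pi\to0$. The time of that first choice, multiplied by $\pi$, tends to an exponential variable of rate $e^\eta$ if the record is present, and of rate 1 if it is replaced. The events that this time exceeds $v$ force

$$\delta\ge\sup_{v\ge0}\big(e^{-v}-e^{\epsilon-e^\eta v}\big)=b\,e^{-\epsilon/b}\,e^{-\eta-\eta/b}\ge b\,e^{-\epsilon/b}\,e^{-\eta-1}.\qquad\square$$

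**Proof of Lemma 3.** We have $\mathbf K_i=\frac14\sum_{l<i}\mathbf M_l-\sum_{l<i}\mathbf B_l$, a positive semidefinite matrix minus one of rank at most $r$. So $\mathbf K_i$ has at most $r$ negative eigenvalues, and each contributes at least $-1$ to $\operatorname{tr}(e^{\mathbf K_i}-\mathbf I)$. It follows that

$$\Phi_i\ge2r+\sum_{l\le r}\big(e^{\lambda_l(\mathbf K_i)}-1\big)-r=\sum_{l\le r}e^{\lambda_l(\mathbf K_i)}>0, \tag{5}$$

also for $i=k+1$. Thus $\mathbf W_i$ is positive definite and its $r$ largest eigenvalues sum to at most one. Any $\mathbf B$ as in (i) is dominated by the projector onto its range, so (i) follows from Ky Fan's maximum principle.

For (ii), let $\mathbf G_i=\mathbf M_i-\mathbf B_i$. Both $\mathbf M_i$ and $\mathbf B_i$ have spectrum in $[0,1]$, and

$$\mathbf I+\tfrac12\mathbf G_i=\tfrac14(\mathbf I+2\mathbf M_i)+\tfrac34\big(\mathbf I-\tfrac23\mathbf B_i\big).$$

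On $[0,1]$ we have $\log(1+2v)\ge v$ and $\frac34\log(1-\frac23v)\ge-v$, by concavity and a check at the endpoints. Operator concavity of the logarithm therefore gives

$$\log\big(\mathbf I+\tfrac12\mathbf G_i\big)\succeq\tfrac14\mathbf M_i-\mathbf B_i .$$

By monotonicity of the trace exponential and the Golden–Thompson inequality,

$$\operatorname{tr}e^{\mathbf K_{i+1}}\le\operatorname{tr}e^{\mathbf K_i+\log(\mathbf I+\mathbf G_i/2)}\le\operatorname{tr}e^{\mathbf K_i}+\tfrac12\langle e^{\mathbf K_i},\mathbf G_i\rangle .$$

Hence $\Phi_{i+1}\le\Phi_i\,(1+\frac12\langle\mathbf W_i,\mathbf G_i\rangle)$, and so

$$\log\Phi_{k+1}\le\log(2r)+\tfrac12\sum_i\langle\mathbf W_i,\mathbf G_i\rangle .$$

On the other hand, (5) and $\sum_i\mathbf B_i\preceq\mathbf I$ give $\log\Phi_{k+1}\ge\lambda_1(\mathbf K_{k+1})\ge\frac14\|\mathbf A_t\|-1$. Combining the two bounds and using $1+\log(2r)\le\log(6r)$ proves (ii). $\square$

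**Proof of Corollary 2.** For each support of size $s$, take a maximal $1/(6n)$-separated subset of its unit sphere that contains the coordinate vectors. Their union $\mathcal N$ is a $1/(6n)$-net of the $s$-sparse unit vectors, of size at most $\binom ds(1+12n)^s\le(13dn)^s$. Deflation has rank $k$, so by Corollary 1 we may assume that every round has loss at most $\tau-1$. Since $\|\mathbf C_i\|\le n$, moving a unit vector by at most $1/(2n)$ changes its score by at most one. Using $\mathcal N$ as the candidate set proves (a).

For (b), let $\Theta$ have columns $\theta_1,\dots,\theta_{i-1}$, and let $\mathbf P=\mathbf I-\Theta\Theta^\top$. The candidates in round $i$ are the vectors $\mathbf Pu/\|\mathbf Pu\|_2$ for $u\in\mathcal N$ with $\mathbf Pu\ne0$. The outputs are orthonormal, and a candidate $\theta$ has score $\theta^\top\mathbf C\theta$.

Let $v_i$ be the $i$th eigenvector and $\lambda_i=\lambda_i(\mathbf C)$. The claim for $i=1$ follows as in (a). For $i\ge2$, induction gives

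$$\operatorname{tr}(\Theta^\top\mathbf C\Theta)\ge\sum_{j<i}\lambda_j-k\tau. \tag{6}$$

By interlacing, $\lambda_j(\Theta^\top\mathbf C\Theta)\le\lambda_j$ for each $j$. So (6) implies $\Theta^\top\mathbf C\Theta\succeq(\lambda_{i-1}-k\tau)\mathbf I\succeq\lambda_i\mathbf I$.

Put $c=\Theta^\top v_i$. The matrix $\mathbf C+2k\tau\,v_iv_i^\top$ has the same top $i-1$ eigenvalues as $\mathbf C$. Ky Fan's principle and (6) then give $\|c\|_2^2\le1/2$, that is, $\|\mathbf Pv_i\|_2^2\ge1/2$. Since $\mathbf Pv_i=v_i-\Theta c$ and $(\mathbf C-\lambda_i\mathbf I)v_i=0$,

$$(\mathbf Pv_i)^\top(\mathbf C-\lambda_i\mathbf I)(\mathbf Pv_i)=c^\top\Theta^\top(\mathbf C-\lambda_i\mathbf I)\Theta c\ge0 .$$

So the normalization of $\mathbf Pv_i$ has score at least $\lambda_i$. Replacing $v_i$ by a nearest point of $\mathcal N$ moves this normalized vector by at most $2\sqrt2/(6n)<1/(2n)$. Some candidate therefore has score at least $\lambda_i-1$, which completes the induction. $\square$

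## B Proofs for Lower Bounds

**Proof of Proposition 1.** Let $\mathbf X$ consist of $n$ copies of $e_1$, and let $\mathbf X_0$ be the zero matrix, for which $p_{\mathbf X_0}=1$. At any frame $y$ orthogonal to $e_1$, all the numerators in $p_{\mathbf X}(y)$ equal one. Each $Z_i$ is the average of $\exp(\eta n\langle u,e_1\rangle^2)$ over a sphere containing $e_1$, which is $e^{\eta n(1-o(1))}$ as $n\to\infty$. Thus $p_{\mathbf X}(y)=e^{-k\eta n(1-o(1))}$.

Both densities are continuous and $\mu$ has full support on the set of frames. So $\epsilon$-differential privacy would imply $p_{\mathbf X}(y)\ge e^{-\epsilon n}$, which fails for large $n$. $\square$

**Proof of Proposition 2.** Let $g=\lceil12/(\eta\log k)\rceil$ and $\alpha=g\eta$. Then $12\le\alpha\log k\le13$, and $e^\alpha\le2$ for large $k$. Draw independent uniform bits $\sigma_1,\dots,\sigma_k\in\{0,1\}$. Form a dataset with $g$ copies of $\sigma_je_j$ for each $j$, padded with zeros.

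The process lists the coordinates in the increasing order of independent exponential variables $T_j$ of rates $e^{\alpha\sigma_j}$. Let $J$ be the last coordinate listed. We have $T_J\ge\frac14\log k$ except with probability at most $(1-k^{-1/2})^k=o(1)$. On this event, the odds of $\sigma_J=1$ given $T_1,\dots,T_k$ are

$$e^{\alpha-(e^\alpha-1)T_J}\le2e^{-3}<1/10 .$$

So $\Pr(\sigma_J=1)\le1/10+o(1)$ for the process, and $\Pr(\sigma_J=1)\le1/4$ for any algorithm within distance $1/10$ of it.

If that algorithm is $\epsilon$-differentially private, then given its output, the odds that any particular bit equals one are at least $e^{-g\epsilon}$. Hence $e^{g\epsilon}\ge3$, and $\epsilon\ge1/g\ge\eta\log k/13$. $\square$

**Proof of Theorem 3.** Let $N=\lceil8\log m\rceil\le10\log m$. By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}\le1/m$ of $\{0,1\}^N$. We can therefore choose greedily a code $\mathcal C$ of $m$ words at pairwise distance at least $N/4$. This is the candidate set in every round.

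A record is either null, with all scores zero, or a pair $(l,u)\in[N]\times\{0,1\}^h$. The record $(l,u)$ scores 1 in the first round $i\le h$ with $y_i(l)\ne u_i$, and zero in all other rounds. This defines a peeling process.

Let $g=\lfloor h/(40\epsilon)\rfloor\ge h/(80\epsilon)$. Let $\mathbf X_0$ contain $g$ copies of every pair, padded with null records. On $\mathbf X_0$, every candidate in round $i\le h$ has total score $gN2^{h-i}$, whatever the history.

For $y^*\in\mathcal C^h$, form $\mathbf X_{y^*}$ by replacing with null records all copies of the $N$ pairs $\big(l,(y_1^*(l),\dots,y_h^*(l))\big)$. This changes $gN\le h\log m/(4\epsilon)$ records. As long as the history agrees with $y^*$, a candidate $c$ in round $i\le h$ has total score

$$gN2^{h-i}-g\cdot\operatorname{dist}(c,y_i^*).$$

The first deviation from $y^*$ thus has loss at least $gN/4\ge h\log m/(40\epsilon)$.

Suppose that an $\epsilon$-differentially private algorithm avoids such a loss with probability more than $1/2$ on every dataset. On $\mathbf X_{y^*}$, its output then begins with $y^*$ with probability more than $1/2$. By group privacy, on $\mathbf X_0$ it does so with probability at least $\frac12m^{-h/4}$. Summing over the $m^h$ disjoint events gives $1\ge\frac12m^{3h/4}\ge\sqrt2$, a contradiction. $\square$
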